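# Root-$n$ weak convergence of the difference between two empirical estimators of a density level set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum volume set and the maximum probability set estimate a convex level set of a density on $\mathbb R^d$ at rate $n^{-1/3}$. Berthet and Einmahl proved that they cannot be told apart at this rate. We determine how far apart they are when they are chosen among ellipsoids, polytopes, or another finite-dimensional class. Their difference converges weakly at rate $n^{-1/2}$, independently of the cube root error that they share. The limit does not involve the slope of the density, and for ellipsoids its standardized law depends only on $d$. For smooth classes this law has a tail of order $x^{-1/2}$, and the expected probability content of the symmetric difference has exact order $n^{-5/12}$ in every dimension. The proofs use a second magnification, around the maximum of the limiting Wiener field, and a Gaussian comparison for pairs of maximizers.

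**MSC:** Primary 62G05, 62G20; secondary 60F05, 60G60.

**Keywords:** Cube root asymptotics, maximum probability set, minimum volume ellipsoid, near-maximizers, second-order limit, shorth.

## 1. Introduction

### 1.1. Two estimators with one limit

Consider a sample $X_1,\dots,X_n$ from a law $P$ on $\mathbb R^d$ with continuous density $f$. Write $P_n$ for the empirical measure and $\mu$ for Lebesgue measure. Fix $\lambda>0$ such that $L=\{f\ge\lambda\}$ is a convex body with boundary $S=\{f=\lambda\}$, and put $p=P(L)$ and $v=\mu(L)$. Given a class $\mathcal A\ni L$ of convex bodies, the minimum volume set and the maximum probability set are
$$L_{2,n}\in\arg\min_{A\in\mathcal A}\{\mu(A):P_n(A)\ge p\},\qquad L_{3,n}\in\arg\max_{A\in\mathcal A}\{P_n(A):\mu(A)\le v\}.$$
We keep the numbering of Berthet and Einmahl (2022). We assume that both sets exist, and our results hold for all measurable choices.

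**Motivation.** Berthet and Einmahl showed that these estimators have the same set-valued limit after magnification by $n^{1/3}$. In particular, by their Corollary 3.1,
$$P(L_{2,n}\triangle L_{3,n})=o_{\mathbb P}(n^{-1/3}).\tag{1.1}$$
At what magnification do the two sets separate, and what does one see there?

**Earlier work.** Cube root limits for intervals and ellipsoids are due to Chernoff (1964), Kim and Pollard (1990) and Davies (1992). The volume of $L_{2,n}$ fluctuates at the faster rate $n^{-1/2}$; see Grübel (1988), Einmahl and Mason (1992), Polonik (1997) and Radchenko (2008). This suggests a lower bound for the distance between the estimators, but says nothing about their relative position. We know of no improvement on (1.1), even for $d=1$.

### 1.2. Overview of the results

**A distribution-free limit.** We prove that
$$\sqrt{\frac{n}{p(1-p)}}\;P(L_{2,n}\triangle L_{3,n})\xrightarrow{d}|Z|\,\Gamma,$$
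where $Z$ is standard normal and $\Gamma\ge1$ is independent of $Z$. The law of $\Gamma$ is determined by the geometry of $\mathcal A$ at $L$. Nested estimators would give $\Gamma=1$. For smooth classes we find instead
$$\mathbb P(\Gamma>x)\asymp x^{-1/2},\qquad \mathbb E\,P(L_{2,n}\triangle L_{3,n})\asymp n^{-5/12}.$$

Informally, the magnified estimators maximize one rough random field over two parallel hyperplanes at distance $\delta\asymp n^{-1/6}$. Usually they select the same peak, and the maximizer moves by order $\delta$. But the height of each peak changes by order $\sqrt\delta$. So with probability of order $n^{-1/12}$ they select distant peaks, and the two sets are $n^{-1/3}$ apart.

**A second magnification.** We need the local limit of the field at its maximum. For Brownian motion this is a two-sided Bessel process (Asmussen, Glynn and Pitman, 1995). Mönch (2026) constructed its analogue for rough fractional Brownian motion. The link between the location of the maximum and persistence probabilities goes back to Molchan (1999); for recent sharp persistence results see also arXiv:2612.33510.

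Our field has several parameters, is in general anisotropic, and must be followed off the hyperplane on which it is maximized. We therefore prove what we need directly, by a decoupling of scales in the spirit of Kesten (1986). To pass from the sample to the field we adapt the smooth maximum method of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2014).

**Organization.** The assumptions are in Section 2, the results and examples in Section 3, and the proofs in Section 4.

## 2. Setup, notation and assumptions

### 2.1. The geometrical framework and condition $H_1$

**The cylinder.** We use a radial version of the cylinder space of Berthet and Einmahl. Put the origin in the interior of $L$. Write $x=\varrho\pi$ with $\varrho>0$ and $\pi\in S$, and set $s=v(\varrho^d-1)$. In the coordinates $(\pi,s)$, Lebesgue measure is exactly $M=\nu\times ds$, where $\nu$ is the cone probability measure on $S$. We extend $M$ to $S\times\mathbb R$.

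A convex body $A$ with the origin in its interior has the form $\{s\le g_A(\pi)\}$, and
$$\mu(A\triangle A')=\int|g_A-g_{A'}|\,d\nu .$$
For other bodies we put $g_A=0$.

**Condition $H_1$.** The class $\mathcal A$ is a VC class satisfying the usual measurability conditions, and it is closed under dilations about the origin. For some $k\ge1$ it contains sets $A_t$ of volume $v$, indexed by $t$ near $0\in\mathbb R^k$ and having the origin in their interior, such that
$$\sup_S|g_{A_t}|=O(\|t\|),\qquad \int|g_{A_t}-\langle t,\psi\rangle|\,d\nu=O(\|t\|^2).$$
Here $\psi:S\to\mathbb R^k$ is bounded and its components are linearly independent in $L^1(\nu)$. Finally, for each $\epsilon>0$, every $A\in\mathcal A$ of volume $v$ that is close enough to $L$ in Hausdorff distance equals some $A_t$ with $\|t\|<\epsilon$.

**Local parameters.** Condition $H_1$ forces $\int\psi\,d\nu=0$. For $\theta=(t,u)\in\mathbb R^{k+1}$ put
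$$h_\theta=\langle t,\psi\rangle+u,\qquad |\theta|=\|h_\theta\|_{L^\infty(\nu)},\qquad \|\theta\|_1=\|h_\theta\|_{L^1(\nu)}.$$
The last two expressions are norms. We identify $t$ with $(t,0)$, write $B_\rho=\{t\in\mathbb R^k:|t|\le\rho\}$, and call $\mathbb R^k\times\{u\}$ *slice $u$*.

For small $\theta$, let $A_\theta$ be the dilate of $A_t$ with volume $v+u$. Since $g_{A_\theta}=u+(1+u/v)g_{A_t}$,
$$\sup_S|g_{A_\theta}|=O(|\theta|),\qquad \int|g_{A_\theta}-h_\theta|\,d\nu=O(|\theta|^2).\tag{2.1}$$

### 2.2. Conditions $H_2$ and $H_3$

**Condition $H_2$.** Uniformly on $S$, we have $f(\pi,s)=\lambda-a(\pi)s+O(s^2)$ as $s\to0$, where $a$ is bounded and bounded away from zero.

This holds if $f$ is $C^2$ near $S$ with nonvanishing gradient. The next condition is used only for lower bounds.

**Condition $H_3$.** For every $t\neq0$, $\nu\{\langle t,\psi\rangle=0\}=0$.

**The drifted field.** Let $W$ be white noise on $(S\times\mathbb R,M)$, and put $\alpha=a/\sqrt\lambda$. Define
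$$\chi_\theta=1_{\{s\le h_\theta(\pi)\}}-1_{\{s\le0\}},\qquad G(\theta)=W(\chi_\theta),\qquad D(\theta)=\tfrac12\int\alpha h_\theta^2\,d\nu,\qquad Y=G-D.$$
Then $\mathbb E(G(\theta)-G(\theta'))^2=\|\theta-\theta'\|_1$. Hence $G$ has a continuous version, has stationary increments, and is self-similar of index $1/2$.

A continuous Gaussian process with nondegenerate increments on a $\sigma$-compact metric space almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Since $Y\to-\infty$ at infinity,
$$T(u)=\arg\max_tY(t,u)$$
is almost surely well defined for each $u$. The vector $T(0)$ describes the common first-order limit of the two estimators.

## 3. Main results

### 3.1. Convergence of the difference

**Proposition 3.1.** *Assume $H_1$ and $H_2$. As $\delta\downarrow0$, the fields*
$$\Xi_\delta(\theta)=\delta^{-1/2}\{Y(T(0)+\delta\theta)-Y(T(0))\}$$
*converge in total variation on compact sets to a continuous field $\Xi$, whose law depends only on $(\nu,\psi)$. Almost surely $\Xi(\cdot,1)$ has a unique maximizer $\Delta$. As $\delta\to0$ from either side,*
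$$\Big(T(0),\frac{T(\delta)-T(0)}\delta\Big)\xrightarrow{d}(T(0),\Delta),$$
*with independent components in the limit.*

Put $\sigma^2=p(1-p)$ and
$$\Gamma=\int|1+\langle\Delta,\psi\rangle|\,d\nu\ge1 .$$

**Theorem 3.1.** *Assume $H_1$ and $H_2$. Let $T(0)$, $\Delta$ and $Z\sim N(0,1)$ be independent. Then, in $L^1(\nu)\times L^1(\nu)$,*
$$\Big(n^{1/3}g_{L_{3,n}},\ \sqrt n\,(g_{L_{2,n}}-g_{L_{3,n}})\Big)\xrightarrow{d}\Big(\langle T(0),\psi\rangle,\ \frac{\sigma Z}{\lambda}\big(1+\langle\Delta,\psi\rangle\big)\Big).$$
*Moreover, $\sqrt n\,P(L_{2,n}\triangle L_{3,n})$ and $\lambda\sqrt n\,\mu(L_{2,n}\triangle L_{3,n})$ converge in distribution to $\sigma|Z|\Gamma$.*

### 3.2. Tail and mean of the difference

**Theorem 3.2.** *Assume $H_1$, $H_2$ and $H_3$. There are $c,C>0$ such that, for all large $n$,*
$$\frac c{\sqrt x}\le\mathbb P\big(\sqrt n\,P(L_{2,n}\triangle L_{3,n})>x\big)\le\frac C{\sqrt x},\qquad 1\le x\le cn^{1/6},\tag{3.1}$$
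*and*
$$c\,n^{-5/12}\le\mathbb E\,P(L_{2,n}\triangle L_{3,n})\le C\,n^{-5/12}.\tag{3.2}$$
*Also $cx^{-1/2}\le\mathbb P(\Gamma>x)\le Cx^{-1/2}$ for $x\ge1$. The three upper bounds do not require $H_3$.*

Thus the power law holds over the whole range from the root-$n$ scale to the cube root scale.

### 3.3. Discussion and examples

**Ellipsoids.** Let $\mathcal A$ be the class of all ellipsoids. By affine equivariance we may take $L$ to be the unit ball. Nearby ellipsoids of volume $v$ have the form $b+e^HL$, with $H$ symmetric and traceless. Their radial functions equal $1+\langle b,\pi\rangle+\pi^\top H\pi$ up to second order.

So $H_1$ and $H_3$ hold, $\nu$ is uniform, and $\psi$ spans the spherical harmonics of degrees one and two. The law of $\Gamma$ therefore depends only on $d$. Only the level set $L$ needs to be an ellipsoid; $P$ need not be elliptical.

For balls only degree one appears. Then $G(\cdot,0)$ is a multiple of Lévy's Brownian motion, in the representation of Chentsov (1957).

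**Intervals.** For $d=1$ we are comparing the shortest interval of given content with Chernoff's modal interval. Here
$$2G(t,u)=W_1(t+u)+W_1(t-u)+W_2(t+u)-W_2(t-u)$$
for independent two-sided Brownian motions $W_1,W_2$, and $T(0)$ depends only on $W_1$. The classical Bessel limit at a Brownian maximum gives
$$\Delta\overset d=\arg\min_t\{\mathcal R(t+1)+\mathcal R(t-1)+W_2(t+1)-W_2(t-1)\},\qquad \Gamma=\max(1,|\Delta|),$$
where $\mathcal R$ is a two-sided three-dimensional Bessel process independent of $W_2$. We do not use this representation below.

**Polytopes.** Let $L$ have exactly $m$ facets, and let $\mathcal A$ consist of the polytopes with at most $m$ facets. Near $L$, the function $g_A$ is Lipschitz in the facet parameters. It agrees with a smooth function of them outside a set of directions whose measure is of the order of the perturbation. This gives $H_1$. Condition $H_2$ holds, for instance, if near $S$ the density is a smooth function of the gauge of $L$ with negative derivative. Theorem 3.1 and the upper bounds then apply, although $H_3$ may fail.

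We have not determined whether $H_3$ can be dropped, or whether $n^{5/12}\,\mathbb EP(L_{2,n}\triangle L_{3,n})$ converges.

## 4. Proofs

Conditions $H_1$ and $H_2$ are in force throughout. The positive constants $c,C$ depend only on $P$, $\lambda$ and $\mathcal A$, and may change from line to line.

### 4.1. Persistence estimates

Split $G=G^{\le\rho}+G^{>\rho}$ according to the noise on $\{|s|\le\rho\}$ and on its complement. Let $\mathcal F_\rho$ be generated by the first part of the noise. Note that $G^{>\rho}(\theta)=0$ for $|\theta|\le\rho$.

**Moving one Gaussian coordinate.** Define
$$\xi_\rho=-\rho^{-1/2}W\big(\operatorname{sgn}(s)1_{\{\rho/2<|s|\le\rho\}}\big),\qquad b_\rho(\theta)=\rho^{-1/2}\int\min\{(|h_\theta|-\rho/2)_+,\rho/2\}\,d\nu .$$
Then $\xi_\rho$ is standard normal, and $G+\xi_\rho b_\rho$ is independent of it. The function $b_1$ is continuous, positive on the unit sphere, and nondecreasing along rays. So for some $c_0>0$,
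$$0\le b_\rho\le\sqrt\rho,\qquad b_\rho=0\ \text{ on }\{|\theta|\le\rho/2\},\qquad b_\rho\ge c_0\sqrt\rho\ \text{ on }\{|\theta|\ge\rho\}.\tag{4.1}$$
A *$\rho$-line* is obtained by fixing the part of the noise orthogonal to $\xi_\rho$ and letting $\xi_\rho$ vary. Raising $\xi_\rho$ by $y$ lowers $G$ by $yb_\rho$.

**Size of the inner noise.** Let $\mathcal G$ consist of all $\chi_\theta$ and of the functions $\operatorname{sgn}(s)1_{\{|s|>1/2\}}$, $\alpha s$, $\alpha\psi_1,\dots,\alpha\psi_k$. Put
$$V_\rho=\rho^{-1/2}\sup_{\phi\in\mathcal G}\big|W\big(\phi(\pi,s/\rho)1_{\{|s|\le\rho\}}\big)\big| .$$
In particular $|G^{\le\rho}|\le\sqrt\rho\,V_\rho$ and $|\xi_\rho|\le V_\rho$.

On $\{|s|\le1\}$ the class $\mathcal G$ is uniformly bounded and of VC type. Dudley's entropy bound and Gaussian concentration give
$$V_\rho\le\sum_{i\ge0}2^{-i/2}V_{\rho,i},\qquad \|V_{\rho,i}\|_{L^q}\le C\sqrt q\quad(q\ge1),\tag{4.2}$$
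where $V_{\rho,i}$ depends only on the noise in $\{2^{-i-1}\rho<|s|\le2^{-i}\rho\}$.

Let $\zeta=\max_{B_1}G\in[0,V_1]$. For $0<\rho\le\infty$ let
$$E_\rho=\{G\le\zeta\text{ on }B_\rho\}\in\mathcal F_\rho .$$

**Lemma 4.1.**

(a) *$\mathbb P(E_\rho)\le C\rho^{-k}$ for $\rho>0$.*

(b) *$\mathbb P(\max_{B_\rho}G\le y)\le C(y^2/\rho)^k$ for $y,\rho>0$.*

(c) *$r^k\,\mathbb E[\exp(cV_\rho^2);E_r]\le C$ for $1\le\rho\le r$.*

*Proof.* (a) We may assume $\rho\ge2$. Take a $3$-separated set of at least $c\rho^k$ points $t$ in $B_{\rho/4}$. For each of them, the event that the maximum over $t+B_\rho$ is attained in $t+B_1$ has probability $\mathbb P(E_\rho)$. By uniqueness of maximizers, these events are almost surely disjoint.

(b) By scaling, take $y=1$. Write $\mathsf p(\rho)$ for the probability of $F=\{\max_{B_\rho}G\le1\}$. Given $\rho^*$, choose $\rho\le\rho^*$ at which $\rho^k\mathsf p(\rho)$ is at least half its supremum over $(0,\rho^*]$. It suffices to bound $\rho^k\mathsf p(\rho)$ at this point.

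For $\ell\ge1$, the Cameron–Martin formula, (4.1) and the choice of $\rho$ give
$$\mathbb E[e^{\xi_\ell-1/2};F]=\mathbb P\big(\max_{B_\rho}(G-b_\ell)\le1\big)\le\mathsf p(\rho/(4\ell))\le2(4\ell)^k\mathsf p(\rho).$$
By Jensen's inequality, $\mathbb E[\xi_\ell^+\mid F]\le C\log(2\ell)$.

On each $\ell$-line, $F$ has the form $\{\xi_\ell\ge x_0\}$. If $\xi_\ell>x_0+1/(c_0\sqrt\ell)$, then $G<0$ on $B_\rho\setminus B_\ell$. A standard normal variable satisfies
$$\mathbb P(x_0\le\xi\le x_0+w)\le w\,\mathbb E[1+\xi^+;\xi\ge x_0],$$
as one checks separately for $x_0\le0$ and $x_0>0$. Therefore
$$\mathsf p(\rho)\le\mathbb P(E_{\rho/\ell})+C\ell^{-1/2}\log(2\ell)\,\mathsf p(\rho).$$
Fix $\ell$ so large that the last coefficient is at most $1/2$, and apply (a).

(c) For $q\ge4k$, independence, (4.2) and (a) give
$$\|V_\rho1_{E_\rho}\|_{L^q}\le C\sqrt q\sum_{i\ge0}2^{-i/2}\,\mathbb P(E_{2^{-i-1}\rho})^{1/q}\le C\sqrt q\,\rho^{-k/q}.$$
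Together with (a), this proves (c) for $r=\rho$.

For general $r$, on $E_r$ we have $\max_{B_r}G^{>\rho}\le2\sqrt\rho V_\rho$. By (4.2), $V_\rho\le C$ with probability at least $1/2$, independently of $G^{>\rho}$. Hence, for $y\ge0$,
$$\mathbb P\big(\max_{B_r}G^{>\rho}\le y\sqrt\rho\big)\le2\,\mathbb P\big(\max_{B_r}G\le(y+C)\sqrt\rho\big).$$
Part (b) now yields
$$\mathbb P(E_r\mid\mathcal F_\rho)\le C1_{E_\rho}(1+V_\rho)^{2k}(\rho/r)^k .$$
This reduces (c) to the case $r=\rho$, with a smaller $c$. ∎

### 4.2. The field seen from its maximum

For $r\ge1$ let $Y_r(\theta)=\sqrt r\,Y(\theta/r)$. For $z\in\mathbb R^k$, let $\mathbb P_{r,z}$ be the law of white noise with added mean density
$$m_{r,z}(\pi,s)=-r^{-1/2}\alpha(\pi)\{s/r+h_z(\pi)\}.$$
We regard $G$, $V_\rho$, $\xi_\rho$ and $E_\rho$ as fixed functionals of the noise, so under $\mathbb P_{r,z}$ they include this mean. Then $G$ has the law of $Y_r(rz+\cdot)-Y_r(rz)$.

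Write $|B_1|$ for the volume of $B_1$, and define
$$\mathbb M_r(dz,dW)=|B_1|^{-1}r^k\,dz\,\mathbb P_{r,z}(dW),\qquad \mathbb Q_r=1_{E_\infty}\mathbb M_r .$$
By Fubini's theorem, for $\Phi\ge0$,
$$\mathbb M_r(\Phi(z,G))=|B_1|^{-1}\,\mathbb E\int\Phi\big(t/r,\,Y_r(t+\cdot)-Y_r(t)\big)\,dt.\tag{4.3}$$
So $\mathbb Q_r$ is a probability measure. It describes $Y_r$ seen from a point $rz$ chosen uniformly in $rT(0)+B_1$. Put
$$\Psi=1+\sup_{\theta\in\mathbb R^{k+1}}\{r^{-1/2}G(\theta)+|\theta|/r\}\ge1 .$$

**Lemma 4.2.** *We have $\mathbb P(E_r)\ge cr^{-k}$ for $r\ge1$. For each $q\ge1$, the quantity $\mathbb Q_r(e^{qV_\rho}+|z|^q+\Psi^q)$ is bounded uniformly in $1\le\rho\le r$.*

*Proof.* Gaussian concentration on dyadic shells shows that $\mathbb P(|T(0)|>K)\le Ce^{-cK^3}$, and that $\sup_\theta\{Y(\theta)+|\theta|\}$ has all moments. The same tail bound then holds for $|z|$ under $\mathbb Q_r$.

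On $\mathcal F_r$, the density of $\mathbb P_{r,z}$ with respect to $\mathbb P$ is at most $\exp(C(1+|z|)V_r)$. For $F\in\mathcal F_r$ and $K\ge1$, the Cauchy–Schwarz inequality and Lemma 4.1(c) give
$$\mathbb Q_r(F,\ |z|\le K)\le Ce^{CK^2}\big(r^k\mathbb P(F\cap E_r)\big)^{1/2}.$$
Taking for $F$ the whole space and for $K$ a large constant proves the first claim. Taking $F=\{V_\rho>y\}$ and $K=\sqrt y$ gives $\mathbb Q_r(V_\rho>y)\le Ce^{-cy^{3/2}}$.

Finally, in the representation (4.3),
$$\Psi\le1+|z|+\sup_\theta\{Y(\theta)+|\theta|\}-Y(z).$$
Here $-Y(z)\le Y(T(0))-Y(z)=\zeta/\sqrt r$, and $\zeta\le V_1$. ∎

Define the sets of near-maximizers
$$\mathcal N_r(u)=\{t:Y_r(t,u)\ge\max Y_r(\cdot,u)-1\}.$$

**Lemma 4.3.** *For $r\ge2$ and $|u|\le1$, the diameter $\mathcal D$ of $\mathcal N_r(0)\cup\mathcal N_r(u)$ satisfies $\mathbb E\mathcal D\le C\sqrt r$ and $\mathbb P(\mathcal D>x)\le Cx^{-1/2}$ for all $x>0$.*

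*Proof.* Let $\Lambda=\mathbb R^k\times\{0,u\}$ and $\bar E=\{G\le\zeta\text{ on }\Lambda\}\subset E_\infty$. Completing the square, write
$$D(t,w)=D(t-wt^*)+c^*w^2,\qquad c^*\ge0.\tag{4.4}$$
The reflection $\theta\mapsto(ut^*,u)-\theta$ exchanges the two slices and preserves $\mathcal D$. It also preserves the law of the increments of $Y_r(t,w)+c^*r^{-3/2}w^2$. If the latter field has its higher maximum on slice $0$, then so does $Y_r$. Hence, for $\phi\ge0$,
$$\mathbb E\phi(\mathcal D)\le2\,\mathbb Q_r(\phi(\mathcal D);\bar E).\tag{4.5}$$
In particular $\mathbb Q_r(\bar E)\ge1/2$.

For $y\ge1$ and $2\le\rho\le r$, let
$$F_{\rho,y}=\bar E\cap\Big\{\sup_{\theta\in\Lambda,\ |\theta|\ge\rho}G(\theta)\ge-V_1-y\Big\}.$$
We claim that
$$\mathbb Q_r\big((1+V_1)\Psi;F_{\rho,y}\big)\le Cy\rho^{-1/2}.\tag{4.6}$$
Fix $z$ and a $\rho$-line. Along it $V_1$ and $\zeta$ are constant, and $\Psi$ is $1$-Lipschitz. The variable $\xi=\xi_\rho$ is $N(\bar m,1)$ with $|\bar m|\le C$, because the term $h_z$ in $m_{r,z}$ cancels against $\operatorname{sgn}(s)$. By (4.1), $\bar E$ has the form $\{\xi\ge x_0\}$, and
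$$F_{\rho,y}\subset\{x_0\le\xi\le x_0+w\},\qquad w=\frac{2V_1+y}{c_0\sqrt\rho}.$$
On this line,
$$\mathbb E[\Psi;\,x_0\le\xi\le x_0+w]\le2w\,\mathbb E[\Psi e^{|\xi-\bar m|};\,\xi\ge x_0].$$
This is trivial for $w\ge1$. For $w<1$ it follows by comparing the integrands at any two points of $[x_0,x_0+1]$. Multiplying by $1+V_1$, integrating over lines and over $z$, and using Lemma 4.2 proves (4.6).

In the picture seen from $rz$, a near-maximizer $\theta$ on either slice satisfies $G(\theta)\ge-V_1-1$. Hence $|\theta|/r\le\Psi+V_1$, and so $1+\mathcal D/r\le C(1+V_1)\Psi$. Also $\bar E\cap\{\mathcal D>3\rho\}\subset F_{\rho,1}$. By (4.5) and (4.6),
$$\mathbb E[1+\mathcal D/r;\ \mathcal D>3\rho]\le C\rho^{-1/2},\qquad2\le\rho\le r.$$
This gives the tail bound for $x\le3r$. The case $\rho=r$ gives $\mathbb E[\mathcal D;\mathcal D>3r]\le C\sqrt r$, and the remaining claims follow. ∎

**Lemma 4.4.** *For each $\rho_0\ge1$ there is a probability measure $\mathbb Q$ on $\mathcal F_{\rho_0}$, not depending on $\alpha$, such that*
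$$\mathbb Q_r(\phi(z)\Phi)-\mathbb Q_r(\phi(z))\,\mathbb Q(\Phi)\to0\qquad(r\to\infty),$$
*uniformly over measurable $0\le\phi\le1$ and $\mathcal F_{\rho_0}$-measurable $0\le\Phi\le1$.*

*Proof.* Fix $K\ge1$. For $2\le\rho\le r$, let $\mathcal O_\rho$ be generated by $z$ and the noise on $\{|s|>\rho\}$. With $t$ ranging over slice $0$, put
$$O_\rho=\Big\{|z|\le K,\ \sup_tG^{>\rho}(t)\le K\sqrt\rho\Big\},\qquad I_\rho=\min\Big\{1,\Big(-K-\rho^{-1/2}\sup_{|t|\ge\rho}G^{\le\rho}(t)\Big)_+\Big\}.$$
On $E_\infty$ we have $G^{>\rho}(t)\le2\sqrt\rho V_\rho$ for all $t$. So $\mathbb Q_r(O_\rho^c)\le C/K$ by Lemma 4.2.

By Lemmas 4.1(c) and 4.2, there is a constant $K_0$ with $\mathbb P(V_\rho\le K_0\mid E_\rho)\ge1/2$ for all $\rho$. Raising $\xi_\rho$ by $y=(K+K_0+1)/c_0$ maps $E_\rho\cap\{V_\rho\le K_0\}$ into $E_\rho\cap\{I_\rho=1\}$. It multiplies the Gaussian density by at least $e^{-yK_0-y^2/2}$. Hence
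$$\mathbb E[I_\rho\mid E_\rho]\ge2c_K>0,\qquad\rho\ge2.\tag{4.7}$$

Let $\mathbb S_\rho$ and $\mathbb S_\rho^{r,z}$ be the probability measures on $\mathcal F_\rho$ proportional to $I_\rho1_{E_\rho}\mathbb P$ and to $I_\rho1_{E_\rho}\mathbb P_{r,z}$. For fixed $\rho$, we have $\int_{|s|\le\rho}m_{r,z}^2\,dM\to0$ uniformly in $|z|\le K$. So $\mathbb P_{r,z}\to\mathbb P$ on $\mathcal F_\rho$ and $\mathbb S_\rho^{r,z}\to\mathbb S_\rho$, in total variation and with the same uniformity.

On $O_\rho\cap\{I_\rho>0\}$ the field is negative on $\mathbb R^k\setminus B_\rho$, so there $E_\infty$ and $E_\rho$ coincide. Write $\bar I_\rho=\mathbb Q_r(I_\rho\mid\mathcal O_\rho)$. Under $\mathbb P_{r,z}$ the inner and outer noises are independent. For $\rho\ge\rho_0$ and large $r$, we therefore have on $O_\rho$
$$\mathbb Q_r(\Phi I_\rho\mid\mathcal O_\rho)=\bar I_\rho\,\mathbb S_\rho^{r,z}(\Phi),\qquad \bar I_\rho\ge\mathbb E_{r,z}[I_\rho\mid E_\rho]\ge c_K.\tag{4.8}$$
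The second statement uses $E_\infty\subset E_\rho$ and (4.7).

Set $J_\rho=1_{O_\rho}(I_\rho/\bar I_\rho-1)$. Then $|J_\rho|\le1/c_K$ and $\mathbb Q_r(J_\rho\mid\mathcal O_\rho)=0$. For $\rho'>\rho$, replace $G^{\le\rho'}$ by $G^{\le\rho'}-G^{\le\rho}$ in the numerator $I_{\rho'}$ of $J_{\rho'}$. The result is $\mathcal O_\rho$-measurable, and it differs from $J_{\rho'}$ by at most $c_K^{-1}\sqrt{\rho/\rho'}\,V_\rho$. Hence
$$|\mathbb Q_r(J_\rho J_{\rho'})|\le Cc_K^{-2}\sqrt{\rho/\rho'}.$$
The average of $J_\rho$ over $\rho=2^j\rho_0$, $1\le j\le j_0$, thus has $L^2(\mathbb Q_r)$ norm at most $C/(c_K\sqrt{j_0})$.

Integrate this average against $\phi(z)\Phi$ and use (4.8). With $\bar{\mathbb S}$ the corresponding average of the $\mathbb S_\rho$,
$$\big|\mathbb Q_r(\phi(z)\Phi)-\mathbb Q_r(\phi(z))\,\bar{\mathbb S}(\Phi)\big|\le\frac CK+\frac C{c_K\sqrt{j_0}}+o(1),$$
uniformly in $\phi$ and $\Phi$. The measure $\bar{\mathbb S}$ depends on neither $r$ nor $\alpha$. Choose first $K$ and then $j_0$ large. The case $\phi=1$ shows that $\mathbb Q_r$ is Cauchy in total variation on $\mathcal F_{\rho_0}$, and the lemma follows. ∎

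*Proof of Proposition 3.1.* Let $r=1/\delta$. Under $\mathbb Q_r$, the field $\Xi_\delta$ is represented by $G(t^\circ+\cdot)-\zeta$, where $t^\circ$ maximizes $G$ over $B_1$. Its restriction to a compact set is $\mathcal F_{\rho_0}$-measurable for some $\rho_0$. Lemma 4.4 gives consistent limits for these restrictions, and they define $\Xi$. It also gives asymptotic independence from $z$, and $|z-T(0)|\le\delta$.

The unique maximizer of $\Xi_\delta(\cdot,1)$ is $(T(\delta)-T(0))/\delta$. For $\rho'>\rho$, consider the event that the maximum on slice $1$ over $B_{\rho'}$ is attained at a single point, lying in $B_\rho$. By Lemma 4.3 this event has probability at least $1-C\rho^{-1/2}$ for $\Xi_\delta$, and hence also for $\Xi$. Letting $\rho'\to\infty$ and then $\rho\to\infty$ proves existence and uniqueness of $\Delta$. The same truncation proves the joint convergence. Negative $\delta$ is covered by the symmetry $Y(-\,\cdot)\overset d=Y$. ∎

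### 4.3. Competing peaks

**Lemma 4.5.** *Assume $H_3$. There is a constant $\rho_1$ such that, for $\rho_1\le\rho\le r$,*
$$\mathbb P\big(\operatorname{dist}(\mathcal N_r(0),\mathcal N_r(1))\ge\rho/4\big)\ge c\rho^{-1/2}.$$

*Proof.* We use the notation of Lemma 4.3 with $u=1$. We first create a near tie with a distant peak, and then break it in opposite ways on the two slices.

**Constants.** Choose $K\ge1$ with $\mathbb Q_r(\max(|z|,V_1,V_\rho)>K)\le1/10$ for all $1\le\rho\le r$. Put
$$c_1=\inf_{|\theta|\ge1}\int\min(|h_\theta|,1)\,d\nu\in(0,1],\qquad\kappa=2K+3,\qquad y=\kappa+4,\qquad\gamma=\frac{K+y}{c_1}.$$
By (4.6), choose $\ell\ge2$ with $\mathbb Q_r(F_{\ell,y})\le1/10$ for all $r\ge\ell$. Define
$$\phi(s)=-\gamma\min(|s|,1)+(\gamma-\kappa)\min\{(|s|-\ell-1)_+,1\}\le0,$$
and for $j=0,1$ let $\omega_j(\theta)=\int\phi(h_\theta-j)\,d\nu$.

Shifting the noise by $\dot\omega_j(\pi,s)=\phi'(s-j)$ adds $\omega_j$ to $G$, up to an additive constant. This shift is bounded and supported in $\{|s|\le\ell+3\}$. By Lemma 4.4, choose $K'$ such that $|W(\dot\omega_0)|+|W(\dot\omega_1)|>K'$ has $\mathbb Q_r$-probability at most $1/10$ for all large $r$.

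Let $F_1$ be $\bar E$ with these three exceptional events removed. Then $\mathbb M_r(F_1)\ge1/5$.

**A near tie.** Let $\rho\ge2\ell+6$, and consider a $\rho$-line that meets $F_1$. On it $\bar E=\{\xi_\rho\ge x_0\}$, where
$$-K-(2K+1)/c_0\le x_0\le K .$$
Indeed, at a point of $F_1$ we have $|\xi_\rho|\le K$ and $G(t)\ge-K\sqrt\rho$ for $|t|=\rho$. Lowering $\xi_\rho$ by $(2K+1)/c_0$ then makes $G(t)>K\ge\zeta$.

The interval $[x_0,x_0+\rho^{-1/2}]$ therefore has conditional probability at least $c\rho^{-1/2}$. The supremum of $G$ over $\Lambda\cap\{|\theta|\ge\rho/2\}$ is $\sqrt\rho$-Lipschitz along the line, and it equals $\zeta$ at $x_0$. The noise on $\{|s|\le\rho/2\}$ does not change along the line. So the event $F_2$ on which the following hold has $\mathbb M_r(F_2)\ge c\rho^{-1/2}$:

- $|z|\le K$, $V_1\le K$ and $|W(\dot\omega_0)|+|W(\dot\omega_1)|\le K'$;
- $G\le K$ on $\Lambda$, and $G<-y$ on $\Lambda\cap\{\ell\le|\theta|\le\rho/2\}$;
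- $G\ge-1$ at some point of $\Lambda\cap\{|\theta|\ge\rho/2\}$.

Choose $j$ such that, on at least half of the mass of $F_2$, such a point lies on slice $1-j$. Restrict $F_2$ accordingly.

**Breaking the tie.** Let $F_3$ be the image of $F_2$ under the shift $\dot\omega_j$. The Cameron–Martin density is bounded below on $F_2$, so $\mathbb M_r(F_3)\ge c\rho^{-1/2}$.

We have $\omega_j\le0$ and $\omega_j(0,j)=0$. On slice $1-j$ we have $\omega_j\le-\gamma c_1$ for $|\theta|\le\ell$, because $h_\theta-j$ has mean $\pm1$ and is bounded by $\ell+1$. By $H_3$ and compactness,
$$\sup_{|t|=1}\nu\{|h_t|\le\epsilon\}\to0\qquad(\epsilon\downarrow0).$$
Hence $|\omega_j+\kappa|\le1$ on $\Lambda\cap\{|\theta|\ge\rho/2\}$ once $\rho_1$ is large.

Now consider $G+\omega_j$ on $F_2$.

- On slice $j$ it is at least $-K$ at $(0,j)$, and at most $-K-2$ for $|\theta|\ge\ell$. All near-maximizers on this slice have $|t|\le\ell+1$.
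- On slice $1-j$ its maximum is at least $-\kappa-2$, while it is at most $-\kappa-4$ for $|\theta|\le\rho/2$. All near-maximizers on this slice have $|t|\ge\rho/2-1$.

For large $\rho_1$, the two sets of near-maximizers are thus at least $\rho/4$ apart on $F_3$. Apply (4.3) to the event that the near-maximizers are located in this way. Only base points within distance $\ell+1$ of the maximizer on slice $j$ contribute to the integral. So the probability in the lemma is at least $(\ell+1)^{-k}\,\mathbb M_r(F_3)$. ∎

### 4.4. From the sample to the field

Put $\varepsilon=n^{-1/3}$, $R=\log n$, $\eta=n^{-1/11}$ and $\mathcal T=\varepsilon\mathbb Z^k\cap B_R$. Let $L^-=\{s\le-2R\varepsilon\}$, a dilate of $L$, and define
$$\delta_n=\frac{(P-P_n)(L^-)}{\lambda\varepsilon},$$
replaced by $0$ if it exceeds $1/2$ in absolute value. Then
$$n^{1/6}\delta_n\xrightarrow{d}\sigma Z/\lambda,\qquad\mathbb E(n^{1/6}\delta_n)^2\le C.\tag{4.9}$$
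The empirical counterpart of $Y$ is
$$\mathbb Y_n(\theta)=\lambda^{-1/2}n^{2/3}\int\chi_{\varepsilon\theta}\,d(P_n-P)-D(\theta).$$

**Lemma 4.6.** *There are random points $t_{2,n},t_{3,n}\in\mathcal T$ for which the following holds with probability $1-O(1/n)$. They maximize $\mathbb Y_n(\cdot,\delta_n)$ and $\mathbb Y_n(\cdot,0)$, respectively, over $\mathcal T$ up to an error $\eta/2$. Moreover,*
$$\|\varepsilon^{-1}g_{L_{2,n}}-h_{(t_{2,n},\delta_n)}\|_{L^1(\nu)}+\|\varepsilon^{-1}g_{L_{3,n}}-h_{t_{3,n}}\|_{L^1(\nu)}\le C\varepsilon R^2,\tag{4.10}$$
$$P(L_{2,n}\triangle L_{3,n})=\lambda\varepsilon\,\|(t_{2,n}-t_{3,n},\delta_n)\|_1+O(\varepsilon^2R^2).\tag{4.11}$$

*Proof.* We use the relative VC inequalities; see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1). For a fixed VC class they imply that, with probability at least $1-1/n$, all its members $F$ satisfy
$$|P_n(F)-P(F)|\le C\sqrt{P(F)R/n}+CR/n.\tag{4.12}$$
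Apply this to the differences of sets taken from $\mathcal A$, the sets $\{s\le h_\theta\}$ and the empty set. We work on the resulting event.

Write $e=P-\lambda\mu$ and $e_n=P_n-\lambda\mu$. By (2.1) and $H_2$,
$$e(L)-e(A_\theta)=\sqrt\lambda\,D(\theta)+O(|\theta|^3).\tag{4.13}$$

**Localization.** Suppose $A\in\mathcal A$ and $e_n(A)\ge e_n(L)-\varepsilon^2$. Then $\int_{A\triangle L}|f-\lambda|\,d\mu=o(1)$ by (4.12), and hence $\mu(A\triangle L)=o(1)$. For convex bodies this implies closeness in Hausdorff distance (Shephard and Webster, 1965). So $A=A_\theta$ with $\theta=o(1)$. Now (4.12) and (4.13) give $c|\theta|^2\le C\sqrt{|\theta|R/n}+C\varepsilon^2$. It follows that
$$|\theta|\le C\varepsilon R^{1/3},\qquad|e_n(A)-e_n(L)|\le C\varepsilon^2R.\tag{4.14}$$

**The maximum probability set.** We have $e_n(L_{3,n})-e_n(L)\ge\lambda(v-\mu(L_{3,n}))\ge0$. So (4.14) applies, and $\mu(L_{3,n})=v+O(\varepsilon^2R)$. This set maximizes $e_n$ among the members of $\mathcal A$ of its own volume.

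**The minimum volume set.** Take $u=(p-P_n(L)+\varepsilon^2)/\lambda=O(\sqrt{R/n})$. By (4.12) and (4.13),
$$P_n(A_{(0,u)})=P_n(L)+\lambda u+O((R/n)^{3/4})\ge p .$$
Hence $\mu(L_{2,n})\le v+u$ and $e_n(L_{2,n})\ge e_n(L)-\varepsilon^2$. So (4.14) applies. Together with $P_n(L_{2,n})\ge p$ it gives $\mu(L_{2,n})\ge v+u-C\varepsilon^2R$. Applying (4.12) to $L\setminus L^-$, we obtain
$$\mu(L_{2,n})=v+\varepsilon\delta_n+O(\varepsilon^2R).$$
Every $A_\theta$ with the volume of $L_{2,n}$ satisfies $P_n(A_\theta)\le p+CR/n$. Otherwise, by (4.12), a slightly smaller dilate would still have empirical mass at least $p$. So $L_{2,n}$ maximizes $e_n$ among these sets up to $CR/n$.

**Linearization.** For $|\theta|\le2R$ and $|\theta-\theta'|\le C\varepsilon R$, formulas (2.1), (4.12) and (4.13) give
$$\lambda^{-1/2}n^{2/3}\{e_n(A_{\varepsilon\theta})-e_n(L)\}=\mathbb Y_n(\theta')+O(\varepsilon^{1/2}R^2).$$
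The error is $o(\eta)$. Round the magnified $t$-parameters of the two estimators to $\mathcal T$. All claims now follow, using (2.1) and $f=\lambda+O(\varepsilon R)$ on $L_{2,n}\triangle L_{3,n}$. ∎

Take $Y$ independent of $\delta_n$, and put
$$\mathcal K(u)=\{t:Y(t,u)\ge\max Y(\cdot,u)-4\eta\}.$$
The error in the next lemma is $o(n^{-1/12})$, as Theorem 3.2 requires.

**Lemma 4.7.** *Uniformly over Borel sets $U\subset\mathbb R^{2k+1}$,*
$$\mathbb P\big((t_{3,n},t_{2,n},\delta_n)\in U\big)\le\mathbb P\big(\exists\,t\in\mathcal K(0)\cap\mathcal T,\ t'\in\mathcal K(\delta_n)\cap\mathcal T:\ (t,t',\delta_n)\in U\big)+Cn^{-1/10}.$$

*Proof.* **Poissonization.** The relevant values of $\mathbb Y_n$ depend only on the observations in the shell $\{|s|<2R\varepsilon\}$, which has probability $q_n=O(\varepsilon R)$. Given these observations, the count in $L^-$ is binomial, with success probability bounded away from $0$ and $1$.

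Such binomial laws with $m$ and $m+1$ trials are within $Cm^{-1/2}$ in total variation, and the number of observations in the shell has variance at most $nq_n$. So the joint law of the shell observations and $\delta_n$ is within $C\sqrt{q_n}$ of the product of its marginals.

Further, $\mathrm{Bin}(n,q_n)$ and $\mathrm{Poisson}(nq_n)$ are within $q_n$ in total variation (Barbour and Hall, 1984). At a total cost $O(n^{-1/6}R)$, we may thus replace the shell observations by a Poisson process independent of $\delta_n$.

Condition on $\delta_n=\delta$. After magnification, the Poisson process lives on $\Sigma_n=\{|s|<2R\}$. Its intensity is $N\phi_n\,dM$, with $N=\lambda n^{2/3}$ and $\phi_n=1+O(\varepsilon R)$.

**Interpolation.** For $i=(t,t')\in\mathcal T^2$ put $w_i=\chi_{(t,0)}+\chi_{(t',\delta)}$. For $0\le\tau\le1$ define
$$\mathsf Y_i^\tau=\sqrt\tau\,W(w_i)+N^{-1/2}\tilde\Pi_{1-\tau}(w_i)-D(t,0)-D(t',\delta).$$
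Here $\tilde\Pi_{1-\tau}$ is an independent compensated Poisson measure with intensity $(1-\tau)N\phi_n\,dM$. So $\tau=0$ is the Poissonized problem and $\tau=1$ is the Gaussian one.

Let $U_\delta\subset\mathcal T^2$ be the section of $U$ at $\delta$, and let $\beta=R^2/\eta$. For a vector $y$, let $\langle\cdot\rangle_y$ be the average over $\mathcal T^2$ with weights proportional to
$$\exp\{\beta(y_i+2\eta1_{U_\delta}(i))\}.$$
Put $\Phi(y)=\langle1_{U_\delta}\rangle_y$. Since $|\mathcal T|^2e^{-\beta\eta}=O(1/n)$,
$$1\{\max_{U_\delta}y\ge\max y-\eta\}-\frac Cn\le\Phi(y)\le1\{\max_{U_\delta}y\ge\max y-3\eta\}+\frac Cn.\tag{4.15}$$

For $x\in\Sigma_n$, write $\partial_x$ for the derivative in the direction $w(x)=(w_i(x))_i$. The Gaussian and Poisson generators give
$$\frac d{d\tau}\mathbb E\Phi(\mathsf Y^\tau)=\mathbb E\int_{\Sigma_n}\Big[\tfrac12\partial_x^2\Phi-N\phi_n(x)\Big\{\Phi\Big(\cdot+\frac{w(x)}{\sqrt N}\Big)-\Phi-\frac{\partial_x\Phi}{\sqrt N}\Big\}\Big](\mathsf Y^\tau)\,dM(x).$$
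Expand to third order. The second-order terms contribute $O(\varepsilon R^2\beta^2)$.

The third derivative is $\beta^3$ times the joint cumulant of $1_{U_\delta},w(x),w(x),w(x)$ under the weights. A cumulant is unchanged when a constant is subtracted from $w(x)$. So the third derivative is bounded by
$$C\beta^3\langle|w_i(x)-w_{i^*}(x)|\rangle,$$
where $i^*$ maximizes $\mathsf Y^\tau$. Along the Taylor segment the weights change by a bounded factor, because $\beta/\sqrt N\to0$.

Up to mass $O(1/n)$, the weights sit on pairs within $3\eta$ of the maximum. Both coordinates of such a pair are within $3\eta$ of the maximum on their own slice. Let $d_\tau$ be the sum of the diameters of these two sets of near-maximizers in $\mathcal T$. Since $\int|\chi_\theta-\chi_{\theta'}|\,dM\le|\theta-\theta'|$, we get
$$\Big|\frac d{d\tau}\mathbb E\Phi(\mathsf Y^\tau)\Big|\le C\varepsilon R^2\beta^2+CN^{-1/2}\beta^3(\mathbb Ed_\tau+R/n).\tag{4.16}$$

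**The diameter $d_\tau$.** Fix a coordinate $j$. Choose $\psi_j^*$ in the span of $\psi_1,\dots,\psi_k$ with $\int\psi_j^*h_\theta\,d\nu=t_j$ for all $\theta$. Condition on the Poisson measure and on the white noise orthogonal to $\psi_j^*1_{\Sigma_n}$. On either slice the criterion becomes $y(t)+bt_j$, with $y$ fixed and $b$ centered normal with standard deviation $\sigma'\asymp\sqrt{\tau/R}$.

Its maximum $m(b)$ over $\mathcal T$ is convex and $CR$-Lipschitz in $b$. Let $\mathsf w$ be the width, in coordinate $j$, of its set of $3\eta$-near-maximizers. For $x>0$,
$$x\mathsf w-6\eta\le m(b+x)+m(b-x)-2m(b).$$
The measure $m''$ has mass at most $CR$, and the density of $b$ is at most $1/\sigma'$. So the right side has mean at most $Cx^2R/\sigma'$. Optimizing in $x$ and summing over coordinates and slices gives
$$\mathbb Ed_\tau\le C\eta^{1/2}R^{3/4}\tau^{-1/4}.$$
Integrating (4.16) over $\tau$ yields
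$$|\mathbb E\Phi(\mathsf Y^0)-\mathbb E\Phi(\mathsf Y^1)|\le Cn^{-1/3}\eta^{-5/2}R^7=Cn^{-7/66}R^7=O(n^{-1/10}).$$

**Conclusion.** With probability $1-O(1/n)$, both $T(0)$ and $T(\delta)$ lie in $B_{R-1}$, and on $\{|\theta|\le2R\}$ the field $Y$ varies by at most $\eta$ over distances $O(\varepsilon)$. On this event, the $3\eta$-near-maximizers on the grid belong to $\mathcal K(0)$ and $\mathcal K(\delta)$. The lemma follows from (4.15) and Lemma 4.6. ∎

### 4.5. Proof of Theorem 3.1

Lemma 4.3 with $u=0$ and $r=(4\eta)^{-2}$ shows that $\mathcal K(0)$ has diameter $O_{\mathbb P}(\eta^2)=o_{\mathbb P}(n^{-1/6})$. By (4.4) and stationarity of increments, the diameter of $\mathcal K(\delta_n)$ has the same law. Proposition 3.1 and (4.9) give
$$\big(T(0),\ n^{1/6}(T(\delta_n)-T(0)),\ n^{1/6}\delta_n\big)\xrightarrow{d}\Big(T(0),\ \frac{\sigma Z}\lambda\Delta,\ \frac{\sigma Z}\lambda\Big),$$
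with $T(0)$, $Z$ and $\Delta$ independent.

For a closed set $F$, apply Lemma 4.7 to
$$U=\{(t,t',\delta):(t,\ n^{1/6}(t'-t),\ n^{1/6}\delta)\in F\}.$$
By the portmanteau theorem, $(t_{3,n},\ n^{1/6}(t_{2,n}-t_{3,n}),\ n^{1/6}\delta_n)$ has the same limit. Since $\sqrt n\,\varepsilon^2R^2\to0$, the theorem follows from (4.10) and (4.11). ∎

### 4.6. Proof of Theorem 3.2

Let $r=1/\max(|\delta_n|,n^{-1/6})$. For large $n$ we have $4\eta\le r^{-1/2}$, so
$$r\mathcal K(0)\subset\mathcal N_r(0),\qquad r\mathcal K(\delta_n)\subset\mathcal N_r(r\delta_n).\tag{4.17}$$
By (4.9), $\mathbb Er^{-1/2}\le Cn^{-1/12}$.

**Upper bounds.** Apply Lemma 4.7, and then Lemma 4.3 conditionally on $\delta_n$. For $y>0$,
$$\mathbb P(|t_{2,n}-t_{3,n}|>y)\le\mathbb P(\mathcal D/r>y)+Cn^{-1/10}\le Cn^{-1/12}y^{-1/2}+Cn^{-1/10}.$$
Take $y$ of order $xn^{-1/6}$. With (4.9) and (4.11), this gives the upper bound in (3.1).

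Integrating the first inequality over $0<y\le2R$ gives
$$\mathbb E|t_{2,n}-t_{3,n}|\le C\,\mathbb Er^{-1/2}+CRn^{-1/10}\le Cn^{-1/12}.$$
The exceptional event of Lemma 4.6 contributes $O(1/n)$ to the mean in (3.2). So the upper bound there follows from (4.9) and (4.11).

**Lower bounds.** The event $\{1\le n^{1/6}\delta_n\le2\}$ has probability bounded away from zero. On it $r\delta_n=1$ and $r\ge n^{1/6}/2$. Apply Lemma 4.7 to $U=\{|t'-t|<n^{-1/6}\rho/4\}$ and take complements. By (4.17) and Lemma 4.5,
$$\mathbb P\big(n^{1/6}|t_{2,n}-t_{3,n}|\ge\rho/4\big)\ge c\rho^{-1/2}-Cn^{-1/10},\qquad\rho_1\le\rho\le n^{1/6}/2 .$$
The last term is negligible throughout this range. Taking for $\rho$ a large constant multiple of $x$ and using (4.11) proves the lower bound in (3.1). Its case $x=cn^{1/6}$ gives the lower bound in (3.2).

Finally, $\Gamma=\|(\Delta,1)\|_1\asymp1+|\Delta|$. The bounds on its tail follow from Lemmas 4.3 and 4.5 by letting $r\to\infty$ and using Proposition 3.1. ∎
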